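# Approximation of t-norm Forms on the Unit Box and Schur Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A t-norm form is a quadratic function in which every product $x_ix_j$ $(i\ne j)$ is replaced by $T(x_i,x_j)$ for a fixed t-norm $T$. We determine how well the width of its range over $[0,1]^n$ can be approximated in polynomial time. Let $\gamma(T)\in[1,\infty]$ be the norm of $T$ as a Schur multiplier. If P ≠ NP, then the best constant approximation ratio equals $\gamma(T)$ up to absolute factors, and no constant ratio is possible when $\gamma(T)=\infty$. Every Hölder continuous t-norm admits a constant ratio, while some continuous t-norms admit none unless P = NP. The ratio $O(\log n)$ is always achievable. Under Gap-ETH, it cannot be improved to $o(\log n)$ for the nilpotent minimum. The same hypothesis excludes the ratio $o(\log n)$ for the advantage over random in the weighted maximum acyclic subgraph problem, matching the known algorithm.**

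## I. Introduction

Hladík, Černý and Kreinovich [1], [2] study the processing of imprecise inputs that interact in pairs, and ask whether its feasibility depends on how the interaction is described. They model the interaction by a t-norm $T$ and consider

$$
f(x)=\sum_{i=1}^n(b_ix_i+a_{ii}x_i^2)+\sum_{i\ne j}a_{ij}T(x_i,x_j),\qquad x\in[0,1]^n. \tag{1}
$$

According to [1], exact maximization is NP-hard for every Lipschitz continuous t-norm.

When the exact range is out of reach, interval computation looks for an enclosure that is not much wider. For the product t-norm, semidefinite programming gives an enclosure that is too wide by at most a constant factor [3]. The general question is then: *which t-norms allow such an enclosure, and how large must the factor be?*

We answer this question on the unit box for every t-norm, continuous or not. The answer is given by one number, the Schur multiplier norm $\gamma(T)$. A single algorithm, which never evaluates $T$, estimates the width of the range within the factor $300\gamma(T)$. Any constant factor below $\gamma(T)/2500$ is NP-hard to achieve. Under stronger hypotheses, the lower bound extends to factors that grow with $n$. Thus the choice of t-norm does decide whether approximation is feasible.

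The algorithm is a direct application of Grothendieck's inequality, as in Alon and Naor [4]. The lower bound is our main contribution. For finite domains, optimality of semidefinite relaxations is known in great generality under the Unique Games Conjecture [5]; see also [6], [7]. Here the domain is infinite, the optimal ratio is identified explicitly up to absolute factors, and the bound for constant ratios needs only P ≠ NP.

The closest special case studied before is the advantage over random for the maximum acyclic subgraph. It has an $O(\log n)$-approximation [8]. Constant ratios are excluded by [9] under the Unique Games Conjecture, and by [10] if P ≠ NP. We know of no earlier lower bound approaching $\log n$.

Our reduction borrows two ideas. It tests only the linear part of an encoding, as in [11], [12], [13]. It also uses a repeated game in which most coordinates of the two questions coincide, as in Khot's smooth games [14]. We choose vectors for the coinciding coordinates so that the test becomes an exact isometry. We then use monotonicity of $T$ to bound the value on unsatisfiable instances by an absolute constant.

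Throughout, $\log$ is binary and $[d]=\{1,\dots,d\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

## II. t-norm forms and the factorization norm

**Assumption.** The function $T:[0,1]^2\to[0,1]$ is symmetric, nondecreasing in each variable, and satisfies

$$
T(0,0)=T(0,1)=0,\qquad T(1,1)=1.
$$

Every t-norm has these properties. The function $T$ is fixed and is the same for all pairs. The input consists of the rational coefficients in (1), and convexity is not assumed.

Put $\operatorname{wid}f=\sup f-\inf f$, both taken over $[0,1]^n$. An algorithm has *ratio* $\rho=\rho(n)\ge1$ if it returns a number $W$ with

$$
W\le \operatorname{wid}f\le\rho W .
$$

Up to a factor of two, this is the enclosure problem. An enclosure of width at most $\rho\operatorname{wid}f$ gives such a number $W$. Conversely, since $f(0)=0$, the interval $[-\rho W,\rho W]$ encloses the range.

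The *factorization norm* of a real matrix $B$ is

$$
\gamma_2(B)=\min\Big\{\max_i\|p_i\|\cdot\max_j\|q_j\| \;:\; B_{ij}=\langle p_i,q_j\rangle\text{ for all }i,j\Big\}.
$$

Define

$$
\gamma_T(n)=\sup_{s,t\in[0,1]^n}\gamma_2\big((T(s_i,t_j))_{i,j}\big),\qquad \gamma(T)=\sup_n\gamma_T(n).
$$

Noninteger arguments of $\gamma_T$ are rounded down. We have $\gamma_T(n)\ge1$. The number $\gamma(T)$ is the norm of $T$ as a Schur multiplier [15], but we only use the definition above.

We need three known facts.

- The function $\gamma_2$ is a norm. It is unchanged by repeating rows or columns, or by adding zero ones. It is at most the largest Euclidean norm of a column.
- We have [16]
$$
\gamma_2(B)=\max_{\|p\|=\|q\|=1}\|\operatorname{diag}(p)B\operatorname{diag}(q)\|_{\rm tr}. \tag{2}
$$
- Grothendieck's inequality [4], [15] states that, with $K_G<1.79$,
$$
\max_{\|p_i\|,\|q_j\|\le1}\sum_{i,j} A_{ij}\langle p_i,q_j\rangle\le K_G\max_{p_i,q_j=\pm1}\sum_{i,j} A_{ij}p_iq_j. \tag{3}
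$$

## III. One algorithm for all t-norms

**Proposition 1.** *There is a polynomial-time algorithm, independent of $T$, that has ratio $300\gamma_T(n)$ for every $T$.*

*Proof:* Write $f=f_0+g$, where $f_0$ is the first sum in (1). Let $A$ be the coefficient matrix of $g$. Its diagonal is zero, and we may assume that it is symmetric. Let $S$ be the left-hand side of (3). By the definition of $\gamma_2$,

$$
|g(x)|\le\gamma_T(n)S. \tag{4}
$$

For $X,Y\subseteq[n]$, put $A(X,Y)=\sum_{i\in X,j\in Y}A_{ij}$. If $X$ and $Y$ are disjoint, then

$$
2A(X,Y)=f(1_{X\cup Y})-f(1_X)-f(1_Y)+f(0),
$$

so $|A(X,Y)|\le\operatorname{wid}f$. For arbitrary $X,Y$ and a uniformly random set $Z$, we have $A(X,Y)=4\,\mathbb E\,A(X\cap Z,Y\setminus Z)$. Splitting the sign vectors in (3) into positive and negative parts gives

$$
S\le16K_G\operatorname{wid}f\le29\operatorname{wid}f .
$$

On the grid $\{0,\frac12,1\}^n$, the matrix $(T(x_i,x_j))$ has at most three distinct rows. Hence $|g|\le2S$ on this grid. By Lagrange interpolation, the width of a univariate quadratic on $[0,1]$ is at most $5/4$ times its width on $\{0,\frac12,1\}$. Since $f_0$ is separable,

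$$
\operatorname{wid}f_0\le\tfrac54(\operatorname{wid}f+4S)\le147\operatorname{wid}f .
$$

Compute $\operatorname{wid}f_0$ exactly, and compute $S'\in[S,2S]$ by semidefinite programming. Return

$$
W=(\operatorname{wid}f_0+2S')/300 .
$$

The preceding bounds give $W\le\operatorname{wid}f$, and (4) gives $\operatorname{wid}f\le300\gamma_T(n)W$. ∎

## IV. A reduction from satisfiability

A *formula* is a CNF formula in which every clause has three distinct variables. It is *$\varepsilon$-unsatisfiable* if every assignment violates at least an $\varepsilon$ fraction of its clauses. We use two published theorems.

- **PCP theorem** [17]. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from $\varepsilon$-unsatisfiable ones.
- **Parallel repetition** [18]. Choose $l$ independent uniform clauses and a uniform variable from each. One player sees the clauses and names a satisfying assignment for each. The other sees the variables and names a value for each. If the formula is $\varepsilon$-unsatisfiable, then they agree in all $l$ coordinates with probability at most $\theta_0^l$, where $\theta_0<1$ depends only on $\varepsilon$.

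For a $d\times d$ matrix $U$, put

$$
\operatorname{val}_T(U)=\sup_{s,t\in[0,1]^d}\frac1d\sum_{i,j}U_{ij}T(s_i,t_j).
$$

**Proposition 2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $\Phi$ be a formula with $m$ clauses. Let $d\ge2$ be a power of two, and let $U$ be a rational $d\times d$ matrix with $\|U\|\le1$. Put*

$$
k=\lceil C\log d\rceil,\qquad N(m,k)=2^{12k+1}\binom{m+k}{k}.
$$

*In time polynomial in $N(m,k)$ and the input size, we can construct a form*

$$
F(x,y)=\sum_{p,q}a_{pq}T(x_p,y_q)
$$

*with at most $N(m,k)$ variables. Its coefficients sum to zero and do not depend on $T$. For every $T$:*

*(i) if $\Phi$ is satisfiable, then $\sup F\ge\operatorname{val}_T(U)-2$;*

*(ii) if $\Phi$ is $\varepsilon$-unsatisfiable, then $|F|\le150$ on the whole unit box.*

The proof occupies the rest of this section.

### Vectors attached to the formula

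Choose a clause $u$ uniformly. With probability $7/8$ put $w=u$. Otherwise let $w$ be a uniform variable of $u$. Finally, let $v$ be a conditionally independent copy of $u$ given $w$.

The *labels* of a clause are its seven satisfying assignments, numbered by $[7]$. Let $C_u(\lambda,\lambda')$ be the fraction of the three variables on which two labels agree. The matrix $C_u$ is positive semidefinite with unit diagonal, so $\|C_u\|\le7$. Consequently $(8\,\mathrm{Id}-C_u)/7$ is the Gram matrix of seven unit vectors. Call them $\psi_{uu}(\lambda)$.

When $w$ is a variable, let $\psi_{uw}(\lambda)$ be one of two fixed orthonormal vectors, according to the value that $\lambda$ gives to $w$. For fixed $u$, the expected Gram matrix is

$$
\frac78\cdot\frac{8\,\mathrm{Id}-C_u}{7}+\frac18C_u=\mathrm{Id}.
$$

Now take $k$ independent copies of this experiment. From here on, $u,w,v$ are $k$-tuples, labels belong to $[7]^k$, and $\psi_{uw}(\lambda)$ is the tensor product of the $k$ coordinate vectors. The expected Gram matrix is still the identity. Thus, for every $u$ and all vectors $\beta(\lambda)$,

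$$
\mathbb E_{w\mid u}\Big\|\sum_\lambda\psi_{uw}(\lambda)\otimes\beta(\lambda)\Big\|^2=\sum_\lambda\|\beta(\lambda)\|^2. \tag{5}
$$

**Lemma 1.** *Let $\Phi$ be $\varepsilon$-unsatisfiable, and put $\theta=(7+\theta_0)/8$. If each $H_u$ is a set of at most $L$ labels, then*

$$
\mathbb E_{u,w,v}\sum_{\lambda\in H_u,\ \lambda'\in H_v}|\langle\psi_{uw}(\lambda),\psi_{vw}(\lambda')\rangle|\le L^2\theta^k .
$$

*Proof:* Enumerate each $H_u$, padding the list to length $L$, and fix one position in the list of $u$ and one in the list of $v$. The corresponding inner product has absolute value at most one. It vanishes unless the two labels agree on $w_i$ in every coordinate $i$ where $w_i$ is a variable.

Condition on the set of these coordinates, say of size $l$, and on the clauses in the other coordinates. We obtain a strategy for the repeated game. The first player answers by the label of $u$. The second samples $v$ given $w$ and answers by the label of $v$. They agree with probability at most $\theta_0^l$. Since $\mathbb E\,\theta_0^l=\theta^k$, summing over the $L^2$ pairs of positions proves the lemma. ∎

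### The form

Identify $[7]^k$ with a subset of the field with $8^k$ elements. Let $\Omega$ be the set of polynomials of degree at most three over this field. Then $|\Omega|=2^{12k}$.

Let $\bar u$ be the result of stably sorting the tuple $u$. Let $\iota_u$ apply the same permutation to the coordinates of a label. For $h\in\Omega$, let $h_u(\lambda)\in[d]$ be given by the first $\log d$ bits of $h(\iota_u\lambda)$. We take $C\ge1$, so there are enough bits. For fixed $u$ and uniform $h$, the values $h_u(\lambda)$ are uniform and four-wise independent.

Let $P$ be the orthogonal projection of $\mathbb R^d$ onto the vectors with coordinate sum zero. Put $\xi(i)=\sqrt d\,Pe_i$. For uniform $i\in[d]$,

$$
\mathbb E\,\xi(i)=0,\qquad \mathbb E\,\xi(i)\xi(i)^{\top}=P,\qquad\|\xi(i)\|^2\le d. \tag{6}
$$

The form has two variables $x_{\bar u,h}$ and $y_{\bar u,h}$ for every sorted tuple $\bar u$ and every $h\in\Omega$. With $h,h'$ independent and uniform, define

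$$
F=\mathbb E_{u,w,v}\,\mathbb E_{h,h'}\;T(x_{\bar u,h},y_{\bar v,h'})\sum_{\lambda,\lambda'}\langle\psi_{uw}(\lambda),\psi_{vw}(\lambda')\rangle\,\big\langle\xi(h_u(\lambda)),U\xi(h'_v(\lambda'))\big\rangle. \tag{7}
$$

There are at most $N(m,k)$ variables. Both inner products in (7) are rational, and the coefficients sum to zero by (6).

To compute the coefficients, we must avoid enumerating all $m^k$ tuples. For a single coordinate, put

$$
M(u_i,\lambda_i;v_i,\lambda_i')=\sum_{w_i}\Pr[u_i,w_i,v_i]\,\langle\psi_{u_iw_i}(\lambda_i),\psi_{v_iw_i}(\lambda_i')\rangle .
$$

Fix $\bar u,\bar v$ and the sorted labels $\iota_u\lambda,\iota_v\lambda'$. We need the sum of $\prod_iM(u_i,\lambda_i;v_i,\lambda'_i)$ over all distinct rearrangements $u,v$ of $\bar u,\bar v$. Since the sorting is stable, the $l$th occurrence of a clause in $u$ carries the label of its $l$th occurrence in $\bar u$. We can therefore build $u$ and $v$ from left to right by dynamic programming, remembering only the two submultisets already used. There are at most $4^k$ states, and all numbers have bit size polynomial in $m$ and $k$. This gives the claimed running time.

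### Satisfiable formulas

Let $\lambda(u)$ be the label induced by a fixed satisfying assignment. Given $s,t\in[0,1]^d$, put

$$
x_{\bar u,h}=s_{h_u(\lambda(u))},\qquad y_{\bar v,h'}=t_{h'_v(\lambda(v))}.
$$

This is well defined because $\iota_u\lambda(u)=\lambda(\bar u)$.

By pairwise independence and (6), every term of (7) with $\lambda\ne\lambda(u)$ or $\lambda'\ne\lambda(v)$ has expectation zero. The unit vectors $\psi_{uw}(\lambda(u))$ and $\psi_{vw}(\lambda(v))$ are equal. Writing $B_{ij}=T(s_i,t_j)$, we get

$$
F=\frac1d\sum_{i,j}(PUP)_{ij}B_{ij}.
$$

The matrix $U-PUP=(\mathrm{Id}-P)U+PU(\mathrm{Id}-P)$ has trace norm at most two, and $\|B\|\le d$. This proves (i).

### Unsatisfiable formulas

Suppose that $\Phi$ is $\varepsilon$-unsatisfiable, and fix arbitrary $x,y$ in the unit box.

*Haar expansion.* For $0\le i<12k$, let $\mathcal D_i$ be the partition of $[2^{12k}]$ into $2^i$ equal intervals. For $I\in\mathcal D_i$, let $\chi_I$ be $-1$ on the left half of $I$, $+1$ on its right half, and zero elsewhere.

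For each $u$, order $\Omega$ by nondecreasing $x_{\bar u,h}$. This turns $\chi_I$ into a function $\chi_{u,I}$ on $\Omega$. Define $\chi'_{v,J}$ in the same way from $y$. Up to a function of $h$ alone and a function of $h'$ alone,

$$
T(x_{\bar u,h},y_{\bar v,h'})=\sum_{I,J}c^{uv}_{IJ}\,\chi_{u,I}(h)\chi'_{v,J}(h'). \tag{8}
$$

The two omitted functions contribute nothing to (7), by (6).

The next lemma is the only place where the reduction uses monotonicity. It plays the role of Young's estimate for Stieltjes integrals [19].

**Lemma 2.** *For all $u,v,i,j$, the matrix $(c^{uv}_{IJ})_{I\in\mathcal D_i,J\in\mathcal D_j}$ has spectral norm at most $1/2$.*

*Proof:* Let $K$ be the left-hand side of (8), with rows and columns in the chosen orders. Then $c^{uv}_{IJ}$ is the average of $K\cdot(\chi_I\otimes\chi_J)$ over $I\times J$.

Each row $\kappa$ of $K$ is nondecreasing with values in $[0,1]$. The average of $\kappa\chi_J$ over $J$ lies between zero and $\frac12(\max_J\kappa-\min_J\kappa)$. These bounds sum to at most $1/2$ over $J\in\mathcal D_j$. Averaging over the rows in $I$ gives $\sum_{J\in\mathcal D_j}|c^{uv}_{IJ}|\le1/2$.

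The column sums satisfy the same bound. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. ∎

Put

$$
\beta_{u,I}(\lambda)=\mathbb E_h\,\chi_{u,I}(h)\xi(h_u(\lambda)),\qquad Z_{u,w,I}=\sum_\lambda\psi_{uw}(\lambda)\otimes\beta_{u,I}(\lambda),
$$

and define $\beta'$ and $Z'$ from $\chi'$. Substituting (8) into (7) gives

$$
F=\mathbb E_{u,w,v}\sum_{I,J}c^{uv}_{IJ}\,\big\langle Z_{u,w,I},(\mathrm{Id}\otimes U)Z'_{v,w,J}\big\rangle. \tag{9}
$$

Call $\lambda$ *heavy* for $u$ if $\|\beta_{u,I}(\lambda)\|^2>d^{-4}$ for some $I$. Otherwise call it *light*. Let $H_u$ be the set of heavy labels.

**Lemma 3.** *For every $u$ we have $|H_u|\le L:=7d^5$. Moreover, for every $i$,*

$$
\sum_{I\in\mathcal D_i}\sum_\lambda\|\beta_{u,I}(\lambda)\|^2\le2\sqrt d\;2^{-i/2}, \tag{10}
$$

$$
\sum_{I\in\mathcal D_i}\sum_{\lambda\notin H_u}\|\beta_{u,I}(\lambda)\|^2\le2\cdot2^{-i/4}. \tag{11}
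$$

*Proof:* Fix $I\in\mathcal D_i$ and a nonempty set $\Lambda$ of labels. Write $\beta=\beta_{u,I}$ and

$$
p=2^{-i},\qquad\sigma^2=\sum_{\lambda\in\Lambda}\|\beta(\lambda)\|^2,\qquad\tau=\max_{\lambda\in\Lambda}\|\beta(\lambda)\|^2 .
$$

The random variables $g_\lambda=\langle\beta(\lambda),\xi(h_u(\lambda))\rangle$, $\lambda\in\Lambda$, are four-wise independent. Each $\beta(\lambda)$ lies in the range of $P$. By (6), $g_\lambda$ has mean zero and variance $\|\beta(\lambda)\|^2$, and $g_\lambda^2\le d\tau$. Their sum $g$ therefore satisfies

$$
\mathbb E g^4\le3\sigma^4+d\tau\sigma^2 .
$$

Also $\mathbb E[\chi_{u,I}\,g]=\sigma^2$, and $|\chi_{u,I}|$ is the indicator of a set of measure $p$. Hölder's inequality yields

$$
\sigma^8\le p^3(3\sigma^4+d\tau\sigma^2). \tag{12}
$$

Since $\tau\le\sigma^2$, we always have $\sigma^2\le2\sqrt d\,p^{3/2}$. Summing over $I\in\mathcal D_i$ gives (10). The sum of (10) over all $i$ is less than $7\sqrt d$. Each heavy label contributes more than $d^{-4}$ to this sum, so $|H_u|\le7d^5$.

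Now let $\Lambda$ consist of the light labels, so that $\tau\le d^{-4}$. If $\sigma^2\ge d^{-3}$, then (12) gives $\sigma^2\le2p^{3/2}$. Otherwise,

$$
\sigma^2\le(d^{-3})^{1/6}\,(2\sqrt d\,p^{3/2})^{5/6}\le2p^{5/4}.
$$

In both cases $\sigma^2\le2p^{5/4}$, and (11) follows. ∎

The same definitions and bounds apply to $\beta'$. Split $Z$ and $Z'$ into their heavy and light parts. Then (9) is the sum of three contributions: light with light, heavy with all of $Z'$, and light with heavy.

*Light with light.* Fix levels $i,j$. By Lemma 2, the Cauchy–Schwarz inequality, (5) and (11), their contribution has absolute value at most

$$
\tfrac12\,(2\cdot2^{-i/4})^{1/2}(2\cdot2^{-j/4})^{1/2}=2^{-(i+j)/8}.
$$

The sum over all $i,j$ is at most $(1-2^{-1/8})^{-2}<146$.

*Heavy with all.* Fix levels $i,j$ again. Let $\phi_{u,v,\lambda}$ be the vector with blocks

$$
\sum_{I\in\mathcal D_i}c^{uv}_{IJ}\,\beta_{u,I}(\lambda),\qquad J\in\mathcal D_j .
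$$

Lemma 2 and (10) give $\|\phi_{u,v,\lambda}\|^2\le\frac12\sqrt d\,2^{-i/2}$. Put

$$
Y_{w,v}=\mathbb E_{u\mid w}\sum_{\lambda\in H_u}\psi_{uw}(\lambda)\otimes\phi_{u,v,\lambda}.
$$

Since $u$ and $v$ are independent given $w$, the contribution in question equals

$$
\mathbb E_{w,v}\Big\langle Y_{w,v},\big((\mathrm{Id}\otimes U)Z'_{v,w,J}\big)_{J\in\mathcal D_j}\Big\rangle. \tag{13}
$$

Expand $\|Y_{w,v}\|^2$ using two conditionally independent tuples $u,u'$. This gives

$$
\|Y_{w,v}\|^2\le\tfrac12\sqrt d\,2^{-i/2}\;\mathbb E_{u,u'\mid w}\sum_{\lambda\in H_u,\ \lambda'\in H_{u'}}|\langle\psi_{uw}(\lambda),\psi_{u'w}(\lambda')\rangle| .
$$

By Lemma 1, $\mathbb E\|Y_{w,v}\|^2\le\frac12\sqrt d\,2^{-i/2}L^2\theta^k$. By (5) and (10), the second vector in (13) has expected squared norm at most $2\sqrt d\,2^{-j/2}$. Hence (13) has absolute value at most

$$
\sqrt d\,L\,\theta^{k/2}\,2^{-(i+j)/4}.
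$$

The sum over all $i,j$ is at most $280d^6\theta^{k/2}$.

*Light with heavy.* Exchange the two sides. The same bound holds, since (10) remains true for a subset of the labels.

Choose $C$ so large that $280d^6\theta^{k/2}\le1$ for all $d\ge2$. Then $|F|\le148$. This proves (ii) and completes the proof of Proposition 2. ∎

## V. The best approximation ratio

It remains to find a matrix $U$ whose value is comparable with the factorization norm.

**Proposition 3.** *Let $r\ge1$ be an integer, and let $d$ be the power of two with $2r\le d<4r$. There is a $d\times d$ matrix $U$, with entries in $d^{-2}\mathbb Z$, such that*

$$
\|U\|\le1,\qquad\operatorname{val}_T(U)\ge\gamma_T(r)/8-1 .
$$

*Proof:* Choose an $r\times r$ matrix $B=(T(s_i,t_j))$ with $\gamma_2(B)\ge\gamma_T(r)-1$, and let $p,q$ attain the maximum in (2). Repeat row $i$ exactly $\mu_i$ times, where $\mu_i\ge\lceil rp_i^2\rceil$ and $\sum_i\mu_i=d$. Repeat the columns in the same way, with multiplicities $\nu_j$. Call the result $\tilde B$.

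The matrix $\tilde B/d$ has the same nonzero singular values as

$$
\operatorname{diag}\big(\sqrt{\mu_i/d}\big)\,B\,\operatorname{diag}\big(\sqrt{\nu_j/d}\big).
$$

Since $\mu_i/d\ge p_i^2/4$ and $\nu_j/d\ge q_j^2/4$, its trace norm is at least $\gamma_2(B)/4$. Thus some orthogonal matrix $U_0$ has $\operatorname{val}_T(U_0)\ge\gamma_2(B)/4$. Round the entries of $U_0/2$ to the nearest multiples of $d^{-2}$. This changes both the norm and the value by at most $1/(2d)$. ∎

The *Gap Exponential Time Hypothesis* (Gap-ETH) [20], [21] asserts that, for some $\varepsilon,\delta>0$, satisfiable and $\varepsilon$-unsatisfiable formulas with $m$ clauses cannot be distinguished in time $O(2^{\delta m})$. Its *nonuniform* version excludes circuits of that size.

**Theorem 1.** *Let $T$ be a t-norm, or any function satisfying the Assumption of Section II. Consider the approximation of $\operatorname{wid}f$ on the unit box.*

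*(a) Every constant ratio $\rho$ with $1\le\rho<\gamma(T)/2500$ is NP-hard to achieve.*

*(b) Suppose that NP does not have circuits of quasi-polynomial size, and let $0<\eta<1$. No polynomial-time algorithm has ratio at most $\gamma_T(2^{(\log n)^{1-\eta}})/2500$ for all large $n$.*

*(c) Assume nonuniform Gap-ETH. For every polynomial-time algorithm there is $\eta>0$ such that its ratio exceeds $\gamma_T(n^\eta)/2500$ for infinitely many $n$.*

*These statements hold already for forms with a bipartite interaction graph and no linear or diagonal terms.*

*Proof:* Given $r$, apply Proposition 2 to the matrix from Proposition 3. Then $k=O(\log 2r)$. Suppose that an algorithm has ratio $\rho\le\gamma_T(r)/2500$ in some dimension $n\ge N(m,k)$. Add unused variables to $F$ and run the algorithm.

If the formula is $\varepsilon$-unsatisfiable, then $W\le300$. If it is satisfiable, then $F(0,0)=0$ and $\gamma_T(r)\ge2500\rho$ give

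$$
\operatorname{wid}F\ge\gamma_T(r)/8-3>300\rho ,
$$

so $W>300$. The algorithm therefore distinguishes the two cases. It remains to choose $r$ and $n$.

(a) Fix $r$ with $\gamma_T(r)\ge2500\rho$. The matrix $U$ and the number $k$ are constants, so the reduction runs in polynomial time.

(b) Take $\log n=\lceil(\log m)^{2/\eta}\rceil$ and $r=\lfloor2^{(\log n)^{1-\eta}}\rfloor$. Then

$$
\log N(m,k)=O(k\log m)=O\big((\log n)^{1-\eta/2}\big),
$$

which is at most $\log n$ for large $m$. With $U$ supplied as advice, we obtain circuits of quasi-polynomial size for an NP-hard problem.

(c) Let $\varepsilon,\delta$ be as in the hypothesis, and take $r=\lfloor n^\eta\rfloor$. Whenever $n\ge N(m,k)$, the whole procedure has circuits of size $O(n^c)$. The constant $c$ depends on the algorithm but not on $\eta\in(0,1)$. Put $n=\lfloor2^{\delta m/c}\rfloor$.

For large $m$ we have $k\le\kappa m$, where $\kappa=O(\eta)$. Hence $\log N(m,k)=O(\kappa\log(1/\kappa))\,m$. For sufficiently small $\eta$, this is at most $\log n$. The resulting circuits contradict the hypothesis. ∎

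**Corollary 1.** *Assume P ≠ NP. The width of t-norm forms on the unit box can be approximated within a constant ratio in polynomial time if and only if $\gamma(T)<\infty$. In that case, the infimum of the achievable ratios lies between $\gamma(T)/2500$ and $300\gamma(T)$.*

**Remark 1.** Nonuniformity in (b) and (c) serves only to supply $U$, since an arbitrary t-norm need not be computable. When suitable matrices can be constructed in polynomial time, the uniform hypotheses suffice.

## VI. Special t-norms

We now evaluate the criterion. The estimates in this section adapt classical arguments about Fourier series [22], Schur multipliers [23] and triangular truncation [24].

### Lipschitz and Hölder t-norms

Let

$$
\omega(\delta)=\sup\{T(s',t)-T(s,t)\;:\;0\le s'-s\le\delta,\ t\in[0,1]\}.
$$

**Proposition 4.** *For every $T$,*

$$
\gamma_T(n)\le1+\lceil\log n\rceil,\qquad\gamma(T)\le1+\sum_{j\ge0}\sqrt{\omega(2^{-j})}.
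$$

*If $T$ is continuous, then $\gamma_T(n)=o(\log n)$.*

*Proof:* Consider a matrix $(T(s_i,t_l))$. After deleting repeated rows, we may assume that the points $s_i$ are distinct and increasing. Start with one group containing all these points. In each round, split every group into at most two groups of consecutive points, until only singletons remain.

Let $B_j$ be the matrix obtained by replacing each $s_i$ with the smallest point of its group after round $j$. All rows of $B_0$ are equal, so $\gamma_2(B_0)\le1$.

Apart from zero and repeated rows, $B_{j+1}-B_j$ has at most one row for each group of round $j$. In each column, these rows contain increments of $T(\cdot,t_l)$ over disjoint intervals. The increments are nonnegative and sum to at most one. Each is at most $\omega(\delta_j)$, where $\delta_j$ is the largest diameter of a group. Hence

$$
\gamma_2(B_{j+1}-B_j)\le\sqrt{\omega(\delta_j)}\le1 .
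$$

Halving the groups by cardinality proves the first bound. Using the dyadic subintervals of $[0,1]$ proves the second. Using dyadic intervals for $j$ rounds and then halving by cardinality gives

$$
\gamma_T(n)\le1+j+\sqrt{\omega(2^{-j})}\,\lceil\log n\rceil .
$$

For continuous $T$ we have $\omega(2^{-j})\to0$, and the last claim follows. ∎

Thus every t-norm admits the ratio $O(\log n)$, and every Hölder continuous t-norm admits a constant ratio. If $T$ is $\alpha$-Lipschitz in each variable, then $\gamma(T)\le\log\alpha+6$. This covers the product, minimum, Łukasiewicz and Hamacher product t-norms.

Continuity is not necessary. The drastic t-norm equals

$$
s\cdot1_{\{t=1\}}+t\cdot1_{\{s=1\}}-1_{\{s=t=1\}},
$$

so it has $\gamma(T)\le3$.

### The nilpotent minimum and acyclic subgraphs

Let $H_d$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries $1/(4(i-j))$. Hilbert's inequality gives $\|H_d\|\le\pi/4<1$. By (2), $\operatorname{val}_T(H_d)\le\gamma_T(d)$. We also use

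$$
\sum_{1\le j<i\le d}\frac1{i-j}\ge d(\ln d-1). \tag{14}
$$

The nilpotent minimum equals $\min\{s,t\}$ when $s+t>1$, and zero otherwise. It is listed among the Lipschitz examples in [1], but it is discontinuous. Take $s_i=\frac12+\frac i{4d}$ and $t_j=\frac12-\frac j{4d}$. Then $T(s_i,t_j)$ is at least $1/4$ for $i>j$, and zero otherwise. By (14),

$$
\operatorname{val}_T(H_d)\ge(\ln d-1)/16. \tag{15}
$$

Hence $\gamma_T(n)=\Theta(\log n)$. The bound (15) also holds for $T_0(s,t)=1_{\{s+t>1\}}$, which satisfies our Assumption.

In a directed graph with nonnegative arc weights, the *advantage* of a linear order of the vertices is the weight of its forward arcs minus half the total weight.

**Corollary 2.** *Consider either the width of nilpotent minimum forms on $[0,1]^n$, or the maximum advantage in weighted directed graphs on $n$ vertices. Under Gap-ETH, neither has a polynomial-time approximation with ratio $o(\log n)$. Unless NP can be solved in quasi-polynomial time, neither has one with ratio $(\log n)^{1-\eta}$ for any fixed $0<\eta<1$.*

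*Proof:* Use $U=H_d$ in the proof of Theorem 1(b),(c). This matrix is explicit, so the reductions are uniform. By (15), part (c) gives a gap of order $\log n$. Part (b), applied with $\eta/2$, gives a gap of order $(\log n)^{1-\eta/2}$. This proves both claims for the nilpotent minimum.

For graphs, take the form $F=\sum a_{pq}T_0(x_p,y_q)$ from Proposition 2, with one vertex for each variable. If $a_{pq}>0$, add an arc $q\to p$ of weight $a_{pq}$. Otherwise add an arc $p\to q$ of weight $-a_{pq}$.

Place vertex $p$ at position $x_p$ and vertex $q$ at position $1-y_q$. Break ties by putting the $x$-vertices first. Every linear order arises in this way, and its advantage is

$$
\sum_{p,q} a_{pq}\big(T_0(x_p,y_q)-\tfrac12\big)=F(x,y).
$$

The maximum advantage is therefore $\sup F$, and Proposition 2 gives the same gaps. ∎

Under Gap-ETH, the order $\log n$ in the algorithm of Charikar, Makarychev and Makarychev [8] is thus optimal.

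### Continuous t-norms without a constant ratio

For a decreasing homeomorphism $\varphi$ of $[0,1]$, put

$$
T_\varphi(s,t)=\varphi\big(\min\{1,\varphi^{-1}(s)+\varphi^{-1}(t)\}\big).
$$

These are the continuous t-norms isomorphic to the Łukasiewicz t-norm [25].

**Proposition 5.** *For every function $\ell(n)=o(\log n)$, there is $\varphi$ such that $\gamma_{T_\varphi}(n)\ge\ell(n)$ for all large $n$. For every $d\ge2$, there is $\varphi$ such that $T_\varphi$ is $(2d+1)$-Lipschitz in each variable and $\gamma(T_\varphi)\ge(\ln d-1)/8$.*

*Proof:* Let $\zeta$ be an increasing homeomorphism of $[0,\frac12]$, and define

$$
\varphi(\tfrac12-z)=\tfrac12+\operatorname{sgn}(z)\,\zeta(|z|),\qquad|z|\le\tfrac12 .
$$

For $s_i=\varphi(\frac14-\frac i{4d})$ and $t_j=\varphi(\frac14+\frac j{4d})$, we have

$$
T_\varphi(s_i,t_j)=\tfrac12+\operatorname{sgn}(i-j)\,\zeta\Big(\frac{|i-j|}{4d}\Big).
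$$

The entries of $H_d$ sum to zero, so (14) yields

$$
\gamma_{T_\varphi}(d)\ge\tfrac12\,\zeta\Big(\frac1{4d}\Big)(\ln d-1).
$$

For the first claim, let $\zeta$ tend to zero sufficiently slowly. For the second, take $\zeta(z)=z/2+\min\{dz,1/4\}$. Then $\varphi$ is $(d+\frac12)$-Lipschitz and its inverse is $2$-Lipschitz. ∎

Consequently, if P ≠ NP, some continuous t-norms admit no constant ratio. Under the same assumption, the best ratio for the worst $\alpha$-Lipschitz t-norm has order $\log\alpha$ as $\alpha\to\infty$.

For this family, the criterion has a classical form. Extend $\varphi$ by zero on $[1,2]$, and then to an even function $\tilde\varphi$ of period four.

**Proposition 6.** *Suppose that $\varphi$ is Lipschitz near zero. Then $\gamma(T_\varphi)<\infty$ if and only if the Fourier series of $\tilde\varphi$ converges absolutely.*

*Proof:* We use the standard connection between translation-invariant kernels and Fourier series; compare [26]. For $s,t\in[0,1]$,

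$$
T_\varphi(\varphi(s),\varphi(t))=\tilde\varphi(s+t).
$$

Every kernel $\cos(c(s+t))$ is an inner product of unit vectors. Thus absolute convergence implies $\gamma(T_\varphi)<\infty$.

Conversely, suppose that $\gamma(T_\varphi)<\infty$. Divide $\mathbb R/4\mathbb Z$ into equal arcs of length $\delta\le1/2$, so short that $\varphi$ is Lipschitz on $[0,2\delta]$. On a product of two arcs, $s+t$ ranges over an interval of length $2\delta$. Modulo four, there are three cases.

- The interval lies in $[0,2]$ or in $[-2,0]$. After translating the two arcs in opposite directions, and reflecting if needed, the block is part of the kernel $T_\varphi(\varphi(s),\varphi(t))$.
- Its interior contains $2$. Then the block is zero.
- Its interior contains $0$. There $\tilde\varphi$ agrees with the Lipschitz function $\max\{\tilde\varphi,\varphi(2\delta)\}$, whose Fourier series converges absolutely [22].

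There are finitely many blocks. Hence all finite submatrices of the kernel $\tilde\varphi(s+t)$ have factorization norm at most some constant $G$.

By (2), the $n\times n$ matrix $\frac1n\big(\tilde\varphi(4(i+j)/n)\big)$ has trace norm at most $G$. Its singular values are the absolute values of the discrete Fourier coefficients of $\tilde\varphi$. As $n\to\infty$, each fixed discrete coefficient tends to the corresponding Fourier coefficient. The absolute values of the Fourier coefficients therefore sum to at most $G$. ∎

**A problem.** Our lower bounds also apply when an arbitrary subbox of $[0,1]^n$ is part of the input. The algorithm does not extend directly, since it uses the values of $T$ at the corners of the unit square. Which t-norms admit one constant ratio for all subboxes?

## References

[1] M. Hladík, M. Černý, and V. Kreinovich. Optimization of quadratic forms and t-norm forms on interval domain and computational complexity. Technical Report UTEP-CS-18-14; *World Conference on Soft Computing*, Baku, 2018.

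[2] M. Hladík, M. Černý, and V. Kreinovich. When is data processing under interval and fuzzy uncertainty feasible: What if few inputs interact? Does feasibility depend on how we describe interaction? *World Conference on Soft Computing*, Baku, 2018.

[3] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods & Software* **9**, 1998.

[4] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* **35**, 2006.

[5] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[6] P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.

[7] S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures & Algorithms* **42**, 2013.

[8] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.

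[9] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing* **40**, 2011.

[10] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Computational Complexity Conference*, 2019.

[11] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. *FOCS*, 2005.

[12] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms* **12**, 2016.

[13] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* **13**, 2017.

[14] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

[15] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS* **49**, 2012.

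[16] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. *IEEE Conference on Computational Complexity*, 2008.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**, 1998.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* **27**, 1998.

[19] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* **67**, 1936.

[20] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[21] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[22] A. Zygmund. *Trigonometric Series*, Vol. I, Chapter VI. Cambridge University Press, 1959.

[23] M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory* **47**, 2003.

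[24] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* **34**, 1970.

[25] E. P. Klement, R. Mesiar, and E. Pap. *Triangular Norms*. Kluwer, Dordrecht, 2000.

[26] M. Bożejko and G. Fendler. Herz–Schur multipliers and completely bounded multipliers of the Fourier algebra of a locally compact group. *Bollettino della Unione Matematica Italiana A* (6) **3**, 1984.
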